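\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reprice}{\textnormal{\textsc{Reprice}}}

\begin{document}

\title{A Simpler Solution to the Ad Types Problem\\ without Gap Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ad Types Problem without gap rules asks for a maximum-weight matching between $n$ ordered slots and $k$ types of ads, with $n$ ads per type. The weight of an ad in a slot is the ad's value times a discount, which depends on the type and is non-increasing along the slots. Colini-Baldeschi, Mestre, Schrijvers and Wilkens solved the problem in $O(n^2(k+\log n))$ time by pruning the Hungarian algorithm and using Fibonacci heaps. We give a short, elementary proof of this bound. We search from the unplaced ads toward the empty slot, so that each ad has to inspect only an interval of slots. One identity justifies the restriction, with or without ties, and a fixed binary tree replaces the Fibonacci heap.

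The same search also prices the allocation. One more call gives the VCG payments. With $n+1$ calls we get the payments under advertiser-specific reserve prices in $O(n^2(k+\log n))$ time, where the original paper needs $O(n^3(k+\log n))$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A position auction \cite{V07,EOS07} sells an ordered list of advertising slots under the assumption that moving down the list discounts every ad by the same factors. Sorting the ads by value is then optimal. A content feed, however, mixes videos, links and other formats, and these lose attention at different rates. Colini-Baldeschi, Mestre, Schrijvers and Wilkens \cite{CMSW19} model this by giving each of $k$ \emph{ad types} its own discount curve. Their main theorem concerns the case without gap rules, in which any ad may follow any other. With $n$ slots and $n$ ads per type, it finds an optimal allocation in $O(n^2(k+\log n))$ time \cite[Theorem~3.1]{CMSW19}.

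Their proof works inside the Hungarian algorithm. An alternating tree grows from an empty slot, and each slot in the tree asks which ads could fill it. A non-crossing lemma for tight edges, followed by three cases, leaves $O(k)$ candidates. A further lemma bounds the size of the priority queue, and the amortized constant-time key decreases of a Fibonacci heap pay for the updates. The argument is written for strictly decreasing values and discounts, with ties left to a remark.

We ask the opposite question: to which slots could a given ad move? It is enough to look at an interval.

\begin{example}
Suppose that every slot has a price, and that three video ads occupy slots $2$, $5$ and $7$, in order of decreasing value. Suppose also that the first and the third are in their favorite slots. The first ad does not find slot $1$ worth its extra price over slot $2$, so neither does the middle ad, which values a view less. The third ad does not find the savings of slot $8$ over slot $7$ worth the lost views, so neither does the middle ad, which values a view more. The middle ad therefore has a favorite among slots $2,\dots,7$, whatever the ads of other types do.
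\end{example}

We call this interval the ad's \emph{window}. The sizes of the windows of one type telescope to $O(n)$. Dijkstra's algorithm can process an interval of $L$ slots in $O(L+\log n)$ time with a fixed binary tree. One search therefore costs $O(kn+n\log n)$, and $n$ searches fill the slots.

\subsection{Related Work}

\paragraph{Assignment Problem.}
Our algorithm is a form of Kuhn's Hungarian method \cite{K55}, in the shortest-path formulation of Tomizawa \cite{T71} and Edmonds and Karp \cite{EK72}. For arbitrary weights between $kn$ ads and $n$ slots, the method takes $O(kn^3)$ time \cite{RT12}. On sparse graphs it is usually implemented with the Fibonacci heaps of Fredman and Tarjan \cite{FT87}. We instead update consecutive leaves of a binary tree in one batch, a device that appears in Frederickson's topology-based heap for planar shortest paths \cite{F87}. Domani\c{c}, Lam and Plaxton \cite{DLP16} treat a different structured case, in which each ad's weight is an affine function of a single slot quality.

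\paragraph{Ad Auctions.}
The closest work is \cite{CMSW19}. Later work on equilibria in this model quotes its running time \cite{ECLS21}, and we know of no other proof of the bound. The insight that only neighboring ads of each type matter belongs to \cite{CMSW19}: our windows contain essentially the ad--slot pairs inspected there, listed by ad instead of by slot. What we add is that this listing, together with the reversed search, makes the rest of the machinery unnecessary.

For a single type, Varian \cite{V07} showed that the absence of envy between adjacent positions implies the absence of all envy; see also the locally envy-free equilibria of Edelman, Ostrovsky and Schwarz \cite{EOS07}. Lemma~\ref{lem:window} applies that argument to each type separately. Leonard \cite{L83} identified VCG payments with the lowest market-clearing prices. Cavallo, Sviridenko and Wilkens \cite{CSW18} compute, for general weights, how each bidder's allocation depends on its bid, and derive prices from this. Our treatment of reserve prices follows their idea of recovering all such counterfactuals from one optimal matching.

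\subsection{Contributions}

All results concern the problem without gap rules, with $n$ slots and $n$ ads of each of $k$ types. As in \cite{CMSW19}, arithmetic operations and comparisons have unit cost.

\begin{itemize}
\item {\bf Optimal Allocation.} We reprove the $O(n^2(k+\log n))$ bound (Theorem~\ref{thm:main}). The proof relies only on the rearrangement inequality and the correctness of Dijkstra's algorithm. It uses no Fibonacci heap, no implicit dual updates and no tie-breaking, and a single lemma covers placed and unplaced ads alike.
\item {\bf Pricing.} No separate pricing algorithm is needed. The subroutine that finds the allocation also returns the VCG payments (Corollary~\ref{cor:vcg}). It computes the reserve-price payments of \cite{CMSW19} in $O(n^2(k+\log n))$ total time (Corollary~\ref{cor:reserve}), a factor $n$ less than \cite[Corollary~3.9]{CMSW19}.
\end{itemize}

\section{Preliminaries}
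\label{sec:prelim}

This section fixes the model and recalls standard facts about prices and shortest paths.

\subsection{The Ad Types Problem}

There are $k$ types and $n$ slots. Each type $\theta$ has $n$ ads, with values $v^\theta_1\ge\dots\ge v^\theta_n\ge0$, and a discount curve $\alpha^\theta_1\ge\dots\ge\alpha^\theta_n\ge0$. An ad $a$ of type $\theta$ and value $v_a$ has weight $v_{aj}=v_a\alpha^\theta_j$ in slot $j$. We seek a matching of ads to slots of maximum total weight.

To treat all ads alike, we add a \emph{null slot} $n+1$, which has discount $0$ for every type and holds all unplaced ads. We also give each type a dummy ad $n+1$ of value $0$, so the null slot is always occupied. Neither addition changes the optimum.

\begin{itemize}
\item {\bf Allocations.} An \emph{allocation} $s$ maps the ads to $\{1,\dots,n+1\}$, with at most one ad in each of the slots $1,\dots,n$. Its \emph{welfare} is $\SW(s)=\sum_a v_{a,s(a)}$. It is \emph{full} if no slot is empty. Filling an empty slot from the null slot never lowers welfare, so some optimal allocation is full.

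\item {\bf Sorting.} An allocation is \emph{sorted} if the ads $1,\dots,n+1$ of each type occupy slots $s_1\le\dots\le s_{n+1}$. To \emph{sort} an allocation, scan the slots $1,\dots,n$ and give each occupied slot to the first unused ad of its occupant's type; the remaining ads go to the null slot. This takes $O(kn)$ time. It does not lower welfare, by the rearrangement inequality: the sum of the pairwise products of two lists is largest when they are ordered alike.
\end{itemize}

\subsection{Auction Theory}

Given real \emph{prices} $p_1,\dots,p_{n+1}$, the utility of ad $a$ for slot $j$ is $v_{aj}-p_j$. Given also an allocation $s$, the \emph{slack}
\[
\sigma(a,j)=(v_{a,s(a)}-p_{s(a)})-(v_{aj}-p_j)
\]
is the utility that $a$ would lose by moving to $j$. The pair $(s,p)$ is \emph{envy-free} if $\sigma(a,j)\ge0$ for every ad $a$ and every slot $j$, occupied or not.

\begin{lemma}
\label{lem:compare}
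Let $(s,p)$ be envy-free, and let the allocation $s'$ occupy the same slots as $s$. Then $\SW(s')\le\SW(s)$, and in case of equality $(s',p)$ is envy-free. In particular, sorting preserves envy-freeness, and $s$ is optimal if it is full.
\end{lemma}

\begin{proof}
The two allocations put the same number of ads in every slot, so the prices cancel in $\sum_a\sigma(a,s'(a))=\SW(s)-\SW(s')$. Each term on the left is non-negative. If all are zero, every ad still has its maximum utility under $s'$.
\end{proof}

\subsection{Dijkstra's Algorithm}

Consider a directed graph with non-negative arc lengths, in which every vertex is reachable from a root $r$. Dijkstra's algorithm \cite{D59} keeps tentative distances, initially $0$ at $r$ and $\infty$ elsewhere. It repeatedly \emph{settles} an unsettled vertex of least tentative distance and relaxes the arcs that leave it. At the end it has the distances from $r$ and a tree of shortest paths. Loops and parallel arcs are allowed.

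\section{Ad Types Problem without Gap Rules}
\label{sec:main}

Section~\ref{ss:alloc} proves the main theorem. Sections~\ref{ss:vcg} and~\ref{ss:reserve} reuse its subroutine to compute payments.

\subsection{Finding the Optimal Allocation}
\label{ss:alloc}

A \emph{move} $(a,j)$ sends ad $a$ to slot $j$, and we draw it as an arc from $s(a)$ to $j$. To \emph{shift} along a simple path is to make all its moves at once. These moves start in different slots, so they involve different ads. The first slot of the path loses an ad, the last gains one, and every other slot keeps its number of ads.

The algorithm has one subroutine, $\Reprice(s,p,r)$. Its input is an envy-free pair $(s,p)$ with $s$ sorted, and an occupied slot $r$. Its output is a price vector $p'$ and a tree $T$ of moves such that
\begin{itemize}
\item[(R1)] $(s,p')$ is envy-free and $p'_r=p_r$;
\item[(R2)] $T$ contains a path from $r$ to every slot, and all its moves have zero slack under $p'$.
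\end{itemize}
Section~\ref{sss:reprice} implements it in $O(n(k+\log n))$ time.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Let $s$ put every ad in the null slot.
\STATE Set $p_{n+1}\gets0$, and $p_j\gets\max_\theta v^\theta_1\alpha^\theta_1$ for $j=1,\dots,n$.
\FOR{$t=1,\dots,n$}
\STATE $(p,T)\gets\Reprice(s,p,n+1)$
\STATE Shift $s$ along the path in $T$ from $n+1$ to $t$.
\STATE Sort $s$.
\ENDFOR
\RETURN $(s,p)$
\end{algorithmic}
\caption{Filling the slots from the null slot.}
\label{alg:main}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For the Ad Types Problem without gap rules, with $k$ types, $n$ slots and $n$ ads per type, Algorithm~\ref{alg:main} finds a maximum-weight matching in $O(n^2(k+\log n))$ time. Values and discounts may contain ties and zeros.
\end{theorem}

\begin{proof}
We claim that after $t$ rounds $(s,p)$ is envy-free, $s$ is sorted, and the occupied slots are $1,\dots,t$ and the null slot. This holds for $t=0$. In round $t$, repricing preserves envy-freeness by (R1). The shift fills slot $t$ and, by (R2), changes no ad's utility. Sorting preserves envy-freeness by Lemma~\ref{lem:compare}. This proves the claim.

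The final allocation is full, so it is optimal by Lemma~\ref{lem:compare}. Each of the $n$ rounds takes one call to \Reprice{} and $O(kn)$ further time.
\end{proof}

\subsubsection{Reprice}
\label{sss:reprice}

Let $s$ be sorted. Fix a type, let $s_1\le\dots\le s_{n+1}$ be the slots of its ads, and put $s_0=1$ and $s_{n+2}=n+1$. The \emph{window} of its $i$th ad is the interval of slots
\[
W(i)=[s_{i-1},s_{i+1}].
\]
The windows of the type cover all slots, and their sizes telescope:
\begin{equation}
\label{eq:size}
\sum_{i=1}^{n+1}(s_{i+1}-s_{i-1}+1)=s_{n+2}+s_{n+1}-s_1-s_0+(n+1)\le 3n+1 .
\end{equation}

\begin{lemma}[Window lemma]
\label{lem:window}
Let $s$ be sorted and let $p$ be any prices. If $\sigma(a,j)\ge0$ whenever $j$ is in the window of $a$, then $(s,p)$ is envy-free.
\end{lemma}

\begin{proof}
Fix a type and drop it from the notation. For any two of its ads $i,h$ and any slot $j$, the definition of slack gives
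\[
\sigma(i,j)=\sigma(h,j)+\sigma(i,s_h)+(v_i-v_h)(\alpha_{s_h}-\alpha_j).
\]
If $j\notin W(i)$, let $h$ be the neighbor of $i$ on the side of $j$: take $h=i+1$ if $j>s_{i+1}$, and $h=i-1$ if $j<s_{i-1}$. Then $\sigma(i,s_h)\ge0$, because $s_h\in W(i)$. The product is non-negative too, because values and discounts are both non-increasing. Hence $\sigma(i,j)\ge\sigma(h,j)$.

Repeat this step from $h$. As $j$ lies beyond $s_h$, the direction never changes, so we arrive at an ad whose window contains $j$. Its slack for $j$ is non-negative, and therefore so is $\sigma(i,j)$.
\end{proof}

The \emph{window graph} has the slots $1,\dots,n+1$ as vertices. Its arcs are the moves $(a,j)$ with $j$ in the window of $a$, and the length of such an arc is $\sigma(a,j)\ge0$. The subroutine $\Reprice(s,p,r)$ runs Dijkstra's algorithm on this graph from $r$. It returns the shortest-path tree $T$ and the prices
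\[
p'_j=p_j-d(j),
\]
where $d(j)$ is the distance from $r$ to $j$.

\begin{lemma}
\label{lem:correct}
The output of \Reprice{} satisfies \textnormal{(R1)} and \textnormal{(R2)}.
\end{lemma}

\begin{proof}
Consider the type of an ad in $r$. The slots of consecutive ads of this type are joined by arcs in both directions, and the windows of these ads cover all slots. So every slot is reachable from $r$.

Under $p'$, an arc $(a,j)$ has slack $d(s(a))+\sigma(a,j)-d(j)$. This is non-negative by the triangle inequality, and it is zero on $T$. Lemma~\ref{lem:window} now shows that $(s,p')$ is envy-free. Finally, $d(r)=0$.
\end{proof}

\begin{lemma}
\label{lem:time}
\Reprice{} can be implemented in $O(n(k+\log n))$ time.
\end{lemma}

\begin{proof}
By \eqref{eq:size} there are $O(kn)$ arcs, and each is relaxed once. To choose the next slot to settle, place the slots in their natural order at the leaves of a complete binary tree, padded to a power of two. Each node stores an unsettled slot of least tentative distance among the leaves below it, if there is one. A node is computed from its two children in constant time, and the top node names the next slot.

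Settling a slot $\ell$ changes only the leaf $\ell$ and the leaves in the windows of the ads in $\ell$. All these windows contain $\ell$, so together the leaves form an interval, say of size $L_\ell$. Their ancestors at height $h$ are at most $L_\ell/2^h+2$ consecutive nodes. Recomputing them level by level takes $O(L_\ell+\log n)$ time. By \eqref{eq:size} we have $\sum_\ell L_\ell=O(kn)$, so the total is $O(kn+n\log n)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\paragraph{The original search direction.}
In \cite{CMSW19} the theorem is worded as a bound for the Hungarian algorithm that grows its tree from the new slot $t$. The window lemma covers that version too, with the slots taken in any order. Let $d(j)$ now be the distance from $j$ \emph{to} $t$ in the window graph. When the dual steps of a phase add up to $\Delta\le d(n+1)$, the price $p_j$ has dropped by $\max(\Delta-d(j),0)$. The triangle inequality keeps the slacks inside the windows non-negative, so by Lemma~\ref{lem:window} no omitted edge is ever violated. At $\Delta=d(n+1)$ a shortest path from $n+1$ to $t$ has zero slack, and we shift and sort as before. The graph has $n+1$ vertices and $O(kn)$ arcs, so a phase takes $O(kn+n\log n)$ time with a Fibonacci heap \cite{FT87}. Searching from the null slot is what lets us do without that heap.

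\subsection{Computing VCG Prices}
\label{ss:vcg}

From now on the values are the reported bids, and $(s,p)$ is the output of Algorithm~\ref{alg:main}. Let $p^r$ denote the prices returned by $\Reprice(s,p,r)$, and let $\SW_{-a}$ denote the welfare of all ads other than $a$. The prices $p^r$ measure what happens to the other ads when one ad is forced into slot $r$.

\begin{lemma}
\label{lem:force}
For every ad $a$ and slot $r$, the maximum of $\SW_{-a}(s')-\SW_{-a}(s)$ over full allocations $s'$ with $s'(a)=r$ is $p^r_{s(a)}-p^r_r$.
\end{lemma}

\begin{proof}
Take slacks with respect to $(s,p^r)$. The total price of a full allocation does not depend on the allocation, so every such $s'$ satisfies
\[
\SW_{-a}(s')-\SW_{-a}(s)=p^r_{s(a)}-p^r_r-\sum_{b\ne a}\sigma(b,s'(b)).
\]
The sum is non-negative by (R1). By (R2), it is zero for the allocation obtained by shifting along the tree path from $r$ to $s(a)$ and moving $a$ to $r$.
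\end{proof}

The \emph{VCG payment} of an ad $a$ is the optimal welfare without $a$, minus $\SW_{-a}(s)$.

\begin{corollary}
\label{cor:vcg}
In the setting of Theorem~\ref{thm:main}, the VCG payment of ad $a$ is $p^{n+1}_{s(a)}$. After Algorithm~\ref{alg:main}, all VCG payments can be computed in $O(n(k+\log n))$ further time.
\end{corollary}

\begin{proof}
There are at least $n$ other ads, so the optimum without $a$ is attained by a full allocation that puts $a$ in the null slot. Apply Lemma~\ref{lem:force} with $r=n+1$. By (R1), the price of the null slot has remained $0$.
\end{proof}

\subsection{Applying Reserve Prices}
\label{ss:reserve}

Suppose that each ad $a$ has a reserve price $\rho_a\ge0$. The incentive-compatible mechanism of \cite[Section~3.4]{CMSW19} discards the ads with $v_a<\rho_a$ and finds an optimal allocation $s$ of the rest. Unplaced ads pay nothing, and a placed ad $a$ pays
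\[
\pi_a=\OPT(v_a\to\rho_a)-\SW_{-a}(s).
\]
Here $\OPT(v_a\to\rho_a)$ is the optimal welfare of the retained ads when the value of $a$ is changed to $\rho_a$. In \cite{CMSW19} this takes a new matching computation for each winner. Lemma~\ref{lem:force} avoids these computations.

\begin{corollary}
\label{cor:reserve}
In the setting of Theorem~\ref{thm:main}, with any reserve prices $\rho_a\ge0$, the allocation and all payments $\pi_a$ can be computed in $O(n^2(k+\log n))$ time.
\end{corollary}

\begin{proof}
Remove the discarded ads, pad each type with dummy ads of value $0$, and run Algorithm~\ref{alg:main}. Let $a$ be a placed ad of type $\theta$. The optimum $\OPT(v_a\to\rho_a)$ is attained by a full allocation. Maximizing over the slot $r$ that it gives to $a$, and applying Lemma~\ref{lem:force}, we get
\[
\pi_a=\max_{1\le r\le n+1}\bigl(\rho_a\alpha^\theta_r+p^r_{s(a)}-p^r_r\bigr).
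\]
The vectors $p^1,\dots,p^{n+1}$ take $n+1$ calls to \Reprice. Each of the at most $n$ payments then takes $O(n)$ time.
\end{proof}

\end{document}
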